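# INTERACTION BUYS INNER PRODUCTS: WHAT DEEP SINGLE-HEAD COMPLETEP TRANSFORMERS COMPUTE WITH BOUNDED UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under CompleteP depth scaling, the coefficient with which attention feeds the MLP of the same block vanishes with depth unless it is set separately. We determine what is lost. We study single-head Transformers without normalization, at fixed sequence length, whose matrices lie within bounded Frobenius distance of a possibly decayed Gaussian initialization. This covers any fixed number of gradient or Adam steps, and any number of AdamW steps when all parameters are decayed. With high probability at large width and depth, every such network is within $\varepsilon$, on all bounded inputs, of a function of $O(\varepsilon^{-6})$ linear features per token and the Gram matrix of the tokens. If the interaction coefficient vanishes, as in standard and parallel blocks, *only the diagonal of the Gram matrix remains*. Both descriptions are exact for ReLU-like activations and inputs with positional tags and spare coordinates. As a consequence, the families of two-token problems solvable with bounded updates and constant margin are exactly those of bounded *deterministic* communication complexity when the interaction vanishes, and exactly those of bounded *randomized* communication complexity when it does not. The impossibility results apply to trained networks. The constructions show that suitable weights exist, not that training finds them.

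## 1 INTRODUCTION

Scaling rules for Transformers are designed to give training a nondegenerate limit. The maximal-update parameterization (μP) does this for the width $n$ (Yang & Hu, 2021). CompleteP extends it to the depth $L$ by multiplying each residual branch by $1/L$ (Dey et al., 2025). Anonymous (2026) identified a side effect. In the block

$$X_{\ell+1}=X_\ell+\tfrac1L\,\mathcal A_\ell(X_\ell)+\tfrac1L\,\mathcal M_\ell\big(X_\ell+c_L\mathcal A_\ell(X_\ell)\big),\tag{1}$$

the standard, or *tied*, architecture has $c_L=1/L$. The MLP $\mathcal M_\ell$ therefore gradually stops seeing the attention map $\mathcal A_\ell$. That paper bounds the accumulated interaction at initialization and after one gradient step. It also shows that an order-one $c_L$ is compatible with stability, and reports lower perplexity with it.

These are upper bounds on one term of the residual sum, and they leave open whether anything is lost. What attention writes in one block is read by the MLPs of all later blocks, so a deep network might not need the interaction at all. We therefore ask:

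> *Which functions can a very deep and wide CompleteP Transformer compute? Which of them require within-block interaction?*

We answer both questions for the theoretical model of Anonymous (2026), which has one head, no normalization and fixed sequence length. We treat all weight updates of bounded Frobenius norm simultaneously, this being the size of update that CompleteP prescribes. The updates and embeddings may depend arbitrarily on the initialization and the data.

Our contributions are the following.

- **A structure theorem.** With high probability at large width and depth, every such network depends on its input, up to uniform error $\varepsilon$, only through $O(\varepsilon^{-6})$ linear features per token and the token Gram matrix. When $c_L\to0$, the inner products between different positions drop out (Theorem 1).
- **A matching converse.** For ReLU-like activations, and inputs with positional tags and spare coordinates, every continuous function of the permitted quantities can be approximated with bounded updates (Theorem 2).
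- **An exact complexity classification.** For the same activations, with bounded updates and constant margin on two tokens, vanishing interaction corresponds to constant-cost deterministic communication. Nonvanishing interaction corresponds to constant-cost randomized communication (Theorem 3). In particular, a tied network can test equality on only boundedly many symbols, whereas one interacting network tests it on exponentially many in $n$.

## 2 RELATED WORK

**Width and depth limits.** Training dynamics at large width and depth were derived by Yang et al. (2024) and Bordelon et al. (2024). Chizat (2025) observed that independently initialized layers with $1/L$ branches average like additional width, an idea we use throughout. Chaintron et al. (2026a;b) establish joint limits for ResNets, the second paper by comparing embeddings up to isometry. Gibson & Reisinger (2026) prove input-uniform convergence for attention-only Transformers under AdamW, and use the boundedness of AdamW iterates as we do. Han et al. (2026) note the $O(1/L)$ discrepancy between serial and parallel blocks. These works follow a given training run or given weights. We describe the set of functions available to all bounded updates.

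**Expressivity and communication.** Transformers with unrestricted weights are universal approximators in fixed dimension (Yun et al., 2020). Communication arguments give lower bounds for one or constantly many layers (Sanford et al., 2023; Bhattamishra et al., 2024; Chen et al., 2024). Their protocols become more expensive as the model grows, whereas ours have cost independent of width and depth. Closest to our mechanism, Boix-Adserà et al. (2024) show that the kernel of a random attention layer followed by an MLP detects equalities among unseen symbols. Theorem 2 uses the same effect. Theorem 1 shows that tied CompleteP removes it and that bounded updates cannot restore it.

**Borrowed techniques.** The link between margins and public-coin protocols is classical (Kremer et al., 1999; Linial & Shraibman, 2009). Our three-token lower bound uses the argument of Chandra et al. (1983). The greedy construction in Theorem 1 is in the spirit of weak regularity (Frieze & Kannan, 1999), and its termination argument resembles sequential uniform laws of large numbers (Rakhlin et al., 2015).

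## 3 SETUP AND ADMISSIBLE NETWORKS

**Theoretical setup.** Fix $T\ge2$. We divide the token vectors of Anonymous (2026) by $\sqrt n$, so that their Euclidean norms $|x_t|$ are of order one. For $X=(x_1,\dots,x_T)$, write $\|X\|=\max_t|x_t|$ and $\Gamma(X)=(\langle x_s,x_t\rangle)_{s,t}$. The sublayers are

$$\mathcal A(X)_t=W_V\sum_sP_{ts}x_s,\qquad P_{t\cdot}=\operatorname{softmax}_s\langle W_Qx_t,W_Kx_s\rangle,\qquad \mathcal M(h)=W_M\phi_n(W_Uh).$$

Here $\phi_n(u)=n^{-1/2}\phi(\sqrt n\,u)$ coordinatewise, and $\phi$ is Lipschitz. Attention is unmasked or causal. In the original units, the logits have the μP scaling $1/n$. With $c=c_L$, Eq. (1) reads

$$X_{\ell+1}=X_\ell+\tfrac1LF(X_\ell;W_\ell),\qquad F(X;W)_t=\mathcal A(X)_t+\mathcal M\big(x_t+c\,\mathcal A(X)_t\big).\tag{2}$$

For the input $X_0=X$, the *displacement* is $\mathcal D(X)=X_L-X$ and the output is $f(X)=\langle w,x_{L,T}\rangle$.

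**Admissible networks.** The initial matrices $G_{\theta,\ell}\in\mathbb R^{n\times n}$, for $\theta\in\{Q,K,V,U,M\}$, have independent $\mathcal N(0,1/n)$ entries. For $R,r\ge1$, call a network *$(R,r)$-admissible* if $|w|\le R$ and, for some $\rho\in[0,1]$,

$$W_{\theta,\ell}=\rho\,G_{\theta,\ell}+\Delta_{\theta,\ell},\qquad\|\Delta_{\theta,\ell}\|_{\rm op}\le R,\qquad\|\Delta_{\theta,\ell}\|_F\le R\sqrt r.\tag{3}$$

The factor $\rho$ accommodates weight decay. The main case is $r=1$, which is a Frobenius ball. Larger $r$ includes all updates of rank $r$ and operator norm at most $R$.

Constants $C$ depend only on $T$, $R$ and $\phi$, and may change from line to line. Limits are taken as $n,L\to\infty$ with $\log L=o(n)$.

**Proposition 1 (Training is admissible).** *Suppose the initial readout and embedding vectors have norm at most 2, and all $\|G_{\theta,\ell}\|_{\rm op}\le3$. Use the CompleteP scalings of Appendix A.3. Each of the following produces an $(R,1)$-admissible network with inputs $\|X\|\le R$, where $R$ is independent of width, depth, vocabulary and data:*

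*(a) Adam with $\beta_1^2<\beta_2<1$ and a bounded sum of step sizes;*

*(b) AdamW with $\beta_1^2<\beta_2<1$, weight decay $\lambda>0$ on all parameters and step sizes at most $1/\lambda$, for any number of steps;*

*(c) a fixed number of gradient steps, when $\phi$ is differentiable and the loss derivative has uniform linear growth.*

## 4 WHAT ADMISSIBLE NETWORKS DEPEND ON

**Intuition.** An update of bounded Frobenius norm acts appreciably on only a few directions. The rest of a token can reach another position only through the initial value matrix. Attention with weights $\pi$ transmits $G_V\bar x$, where $\bar x=\sum_s\pi_sx_s$. This vector points in an independent direction in each block, so its contribution to the residual stream averages out. The MLP of the same block, however, receives a vector of squared length

$$|x_t+c\,G_V\bar x|^2\approx|x_t|^2+c^2\,\pi^\top\Gamma(X)\pi.\tag{4}$$

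Lengths do not average out. The next theorem shows that nothing beyond the Gram matrix and a few linear features survives. Write $\Pi_E$ for the orthogonal projection onto a subspace $E$, applied tokenwise.

**Theorem 1 (Structure of admissible networks).** *Let $\phi$ be Lipschitz, $|c|\le R$ and $\varepsilon\in(0,1)$. If $\min\{n,L\}\ge Cr\varepsilon^{-9}$, the following holds with probability at least $1-CLe^{-n/2}$. For every $(R,r)$-admissible network there is a subspace $E\subset\mathbb R^n$ with $\dim E\le Cr\varepsilon^{-6}$ such that, for all $\|X\|,\|X'\|\le R$,*

$$\|(I-\Pi_E)\mathcal D(X)\|\le\varepsilon,\tag{5}$$

$$\|\mathcal D(X)-\mathcal D(X')\|\le\varepsilon+C\big(\|\Pi_E(X-X')\|+\|\Gamma(X)-\Gamma(X')\|_{\rm op}\big)^{1/2},\tag{6}$$

$$\|\mathcal D(X)-\mathcal D(X')\|\le\varepsilon+C|c|+C\Big(\|\Pi_E(X-X')\|+\max_t\big||x_t|^2-|x_t'|^2\big|\Big)^{1/2}.\tag{7}$$

*The bounds (6) and (7) also hold for $|f(X)-f(X')|$.*

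*Proof sketch.* Average the blocks over a short interval of depth. If no small subspace works for this average, we can repeatedly find two inputs that it separates, although they have the same Gram matrix and agree on the span of all earlier choices. For fixed updates, the resulting differences are essentially martingale differences in the initial weights. Their concentration improves with the number of pairs, while the entropy of the admissible updates does not grow. The process therefore stops. Averaging over depth makes this uniform in the chosen inputs. Appendix B gives the proof. □

**Remark 1.** Let $\mathsf s(X)=(\Pi_EX,\Gamma(X))$ and $\Phi(s)=\inf_{X'}[f(X')+C\operatorname{dist}(s,\mathsf s(X'))^{1/2}]$. This function is $\frac12$-Hölder, and Eq. (6) gives $|f-\Phi\circ\mathsf s|\le\varepsilon$. Equation (7) gives the same representation with token norms in place of $\Gamma$, at an additional error $C|c|$. In terms of symmetry, every admissible network is nearly invariant under rotating $E^\perp$ by the *same* rotation at all positions. With vanishing interaction, it is nearly invariant under a *different* rotation at each position.

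## 5 WHAT ADMISSIBLE NETWORKS CAN COMPUTE

**Activations and inputs.** Call a Lipschitz activation *ReLU-like* if $\phi-\mathrm{ReLU}$ is bounded and $\phi(u)+\phi(-u)$ is strictly increasing on $[0,\infty)$. ReLU, GELU, SiLU and softplus qualify.

Let $p_1,\dots,p_T$ be the first $T$ standard basis vectors, and let $\mathcal H$ be the span of the last $\lfloor n/2\rfloor$. A *tagged input* has $x_t=p_t+e_t$, with $e_t\in\mathcal H$ and $|e_t|\le1$. Define

$$\Gamma_c(X)=\Gamma(X)\quad\text{if }c\ne0,\qquad\Gamma_0(X)=\operatorname{diag}\Gamma(X).$$

**Theorem 2 (Converse).** *Let $\phi$ be ReLU-like and $c_L\to c$. Fix $d$, a continuous function $\Phi$ and $\varepsilon>0$. Let $Z\in\mathbb R^{n\times d}$ be deterministic, with orthonormal columns in $\mathcal H$. There are $R$, independent of $n$ and $L$, and $(R,1)$-admissible networks with $\rho=1$ and deterministic updates of rank at most one, such that with probability tending to one*

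$$\sup_{X\ \mathrm{tagged}}\big|f(X)-\Phi\big(Z^\top X,\Gamma_c(X)\big)\big|\le\varepsilon.$$

The construction uses Eq. (4), for finitely many attention distributions $\pi$, to record the Gram matrix in spare coordinates. Later blocks gather the linear features and evaluate $\Phi$. The proof is in Appendix C.

Together, the two theorems identify what the interaction contributes in this regime: the off-diagonal entries of the Gram matrix, and nothing else.

## 6 INTERACTION AND COMMUNICATION COMPLEXITY

**Two-token problems.** A two-token problem is a finite sign matrix $\mathsf M$. An $(R,r)$-admissible network *solves* it if there are embeddings $x_1(i),x_2(j)$ of norm at most $R$ with

$$\mathsf M_{ij}\,f\big(x_1(i),x_2(j)\big)\ge1\qquad\text{for all }i,j.$$

A family of problems is *solvable* if there is one $R$ such that each member is solved by an $(R,1)$-admissible network with probability tending to one.

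Let $\mathrm{Det}(\mathsf M)$ be the deterministic communication complexity of $\mathsf M$. Let $\mathrm{Rand}(\mathsf M)$ be its public-coin complexity with error $1/3$.

**Theorem 3 (Exact classification).** *Let $T=2$, let $\phi$ be ReLU-like, and let $c_L\to c$.*

*(a) If $c=0$, a family is solvable if and only if $\mathrm{Det}$ is bounded on it.*

*(b) If $c\ne0$, a family is solvable if and only if $\mathrm{Rand}$ is bounded on it.*

Equality on $N$ symbols separates the two cases, since it has $\mathrm{Det}\ge\log_2N$ and $\mathrm{Rand}=O(1)$. By Lemma 6, a tied network that solves it needs $r\ge\min\{\log N,n,L\}/C$, with high probability. For $c\ne0$, apply Theorem 2 with $\Phi=8\Gamma_{12}-6$ and $\varepsilon=1$. The resulting network decides equality for every set of unit embeddings in $\mathcal H$ with pairwise inner products at most $1/2$. Such sets can have size $e^{\Omega(n)}$.

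**Unseen symbols.** For untrained embeddings, the failure of tied networks is typical rather than worst-case.

**Corollary 1.** *Let $T=2$, $c_L\to0$ and $r=o(\min\{n,L\})$, with $R\ge2$ fixed. Take any $(R,r)$-admissible networks and positional vectors $q_1,q_2$ of norm at most $R-2$. Let $e,e'\sim\mathcal N(0,I/n)$ be independent of each other and of everything else. Then, in probability,*

$$f(q_1+e,\;q_2+e)-f(q_1+e',\;q_2+e)\to0.$$

**The limit of interaction.** Inner products are pairwise quantities, so some simple three-way relations stay out of reach for every $c$. The following task is a version of the triple-detection problem of Sanford et al. (2023).

**Proposition 2.** *Let $T=3$. There is $N=N(R,\phi)$ such that, on the event of Theorem 1 with $r=1$ and $\varepsilon=1/4$, no $(R,1)$-admissible network with embeddings of norm at most $R$ decides with margin 1 whether $i+j+k=N$, for $i,j,k\in\{1,\dots,N\}$.*

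**Interaction without sequential execution.** Anonymous (2026) presents interaction and concurrent execution as competing choices. At large depth, one can have both by letting attention read the preceding state. Stale inputs are used in a similar way by Zhang et al. (2025). Set

$$A_\ell=\mathcal A_\ell(\tilde X_{\ell-1}),\qquad\tilde X_{\ell+1}=\tilde X_\ell+\tfrac1L\big[A_\ell+\mathcal M_\ell(\tilde X_\ell+cA_\ell)\big],\qquad\tilde X_{-1}=\tilde X_0=X.$$

Then $A_{\ell+1}$ and the MLP of block $\ell$ can be evaluated concurrently.

**Proposition 3.** *If all $\|G_{\theta,\ell}\|_{\rm op}\le3$ and $|c|\le R$, every $(R,r)$-admissible network satisfies $\|\tilde X_L-X_L\|\le C/L$ for all $\|X\|\le R$.*

Appendix D proves the results of this section, which Table 1 summarizes.

Table 1: Capabilities under bounded updates at large width and depth, for ReLU-like activations.

| Coefficient | Output depends on | Two-token problems | Equality | Three-token sum |
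|---|---|---|---|---|
| $c_L\to0$ (tied, parallel) | features and norms | bounded $\mathrm{Det}$ | no | no |
| $c_L\to c\ne0$ (sequential, delayed) | features and Gram matrix | bounded $\mathrm{Rand}$ | yes | no |

## 7 CONCLUSION

In the model studied here, with bounded updates, depth does not replace within-block interaction. A tied CompleteP network sees each token through a bounded number of features, however wide and deep it is. An order-one interaction adds exactly the inner products between tokens, which on two-token problems are worth exactly public randomness.

**Limitations.** We treat one head with $1/n$ logits, no normalization, fixed sequence length and $1/L$ residual scaling. We make no claim about Depth-μP, or about heads of bounded dimension, whose initial logits need not vanish. The constants grow at least exponentially with $R$, and the exponents of $\varepsilon$ are not optimized. Theorem 2 concerns representability and uses an undecayed initialization.

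**Future directions.** It remains to determine which of the representable functions training finds, and whether longer chains of interacting sublayers can reach beyond the Gram matrix.

## A PRELIMINARY ESTIMATES

### A.1 Standard facts

We use the following facts (Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** A $\Lambda$-Lipschitz function $h$ of independent $\mathcal N(0,1/n)$ variables satisfies $\mathbb Ee^{u(h-\mathbb Eh)}\le e^{u^2\Lambda^2/(2n)}$. Each of its tails at distance $s$ has probability at most $e^{-ns^2/(2\Lambda^2)}$.
- **(F2)** A $j\times k$ matrix of such variables has expected operator norm at most $(\sqrt j+\sqrt k)/\sqrt n$.
- **(F3)** Any subset of a ball of radius $A$ in a $k$-dimensional normed space contains a $\delta$-net of size at most $(1+2A/\delta)^k$.
- **(F4)** If $\mathbb Ee^{uZ_i}\le e^{u^2s^2/2}$ for all $u$ and all $i\le N$, then $\mathbb E\max_i|Z_i|\le s\sqrt{2\log2N}$.

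Let $\Omega_0$ be the event that all $\|G_{\theta,\ell}\|_{\rm op}\le3$. By (F1) and (F2), $\mathbb P(\Omega_0^c)\le5Le^{-n/2}$.

Let $\hat G$ denote the five matrices of a block after each is projected, in Frobenius norm, onto the convex set $\{\|\cdot\|_{\rm op}\le3\}$. This projection is 1-Lipschitz and is the identity on $\Omega_0$.

### A.2 Stability and averaging over depth

**Lemma 1 (Stability).** *Suppose all weights have operator norm at most $R+3$, and $|c|\le R$. Then $\|F(X;W)\|\le C(1+\|X\|)$. Every recursion of the form (2) with this growth bound and $\|X_0\|\le R$ stays in a ball $\mathcal B=\{\|X\|\le R_1\}$, where $1\le R_1\le C$.*

*On $\mathcal B$, the map $F$ is bounded by $C$. It is $C$-Lipschitz in $X$, in $c$, and in the weights measured in operator norm. Hence $X_L$ is $C$-Lipschitz in $X_0$ and $c$, and $C/L$-Lipschitz in the weights of one block.*

*Proof.* The rows of $P$ are probability vectors. The map $\phi_n$ has the Lipschitz constant of $\phi$, and $|\phi_n(0)|=|\phi(0)|$. This gives the growth bound, and so $1+\|X_\ell\|\le e^C(1+R)$. On $\mathcal B$, the map $F$ is composed of softmax, $\phi_n$ and multilinear maps with bounded arguments, so it is $C$-Lipschitz. Each block amplifies a perturbation by at most $1+C/L$, which gives the last claim. □

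**Lemma 2 (Comparison).** *Let $F_\ell,F'_\ell$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz on a ball containing their trajectories $X_\ell,X_\ell'$ from a common input. Partition the depth into intervals $I$ of length at most $\delta L$. Suppose that $\||I|^{-1}\sum_{\ell\in I}(F_\ell-F_\ell')\|\le\delta'$ on the ball, for every $I$. Then*

$$\|X_L-X_L'\|\le e^\Lambda(\delta'+2\Lambda^2\delta).$$

*Proof.* Put $h=|I|/L$. A trajectory moves by at most $\Lambda h$ within $I$. Freezing the argument of each block at its value at the start of $I$ therefore changes the endpoint by at most $\Lambda^2h^2$. If the two trajectories enter $I$ at distance $D$, they leave it at distance at most $(1+\Lambda h)D+h\delta'+2\Lambda^2h^2$. Iterate, using $\sum h=1$ and $h\le\delta$. □

**Lemma 3 (Uniform averaging).** *Let $\mathcal Y$ be a deterministic set of $k$-tuples of vectors of norm at most $R_1$. Let $h(\mathbf Y;\hat G)$ be $C$-Lipschitz in $\mathbf Y$, for the maximum of the Euclidean norms, and in $\hat G$, for the Frobenius norm. If $\delta\in(0,1)$ and $|I|\ge k\delta^{-3}$, then with probability at least $1-2e^{-n}$,*

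$$\sup_{\mathbf Y\in\mathcal Y}\Big|\frac1{|I|}\sum_{\ell\in I}h(\mathbf Y;\hat G_\ell)-\mathbb Eh(\mathbf Y;\hat G)\Big|\le C\delta.$$

*Proof.* For fixed $\mathbf Y$, the average is $C|I|^{-1/2}$-Lipschitz in the Gaussian entries. By (F1), it deviates from its mean by more than $C'\delta$ with probability at most $2e^{-(2R_1+1)n|I|\delta^2}$, for a suitable constant $C'$. By (F3), $\mathcal Y$ contains a $\delta$-net of size at most $e^{2R_1nk/\delta}\le e^{2R_1n|I|\delta^2}$. Take a union bound, note that $|I|\delta^2\ge1$, and extend from the net by Lipschitz continuity. □

### A.3 Proof of Proposition 1

*Adam and AdamW.* Under CompleteP, in our units, a parameter block is updated by

$$\vartheta\leftarrow(1-\eta_k\lambda)\vartheta-\eta_k\,s\,A_k.$$

Here $A_k$ is Adam's normalized direction. The scale is $s=1/n$ for a hidden matrix, and $s=n^{-1/2}$ for the readout or an embedding vector.

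Cauchy–Schwarz bounds Adam's first moment entrywise in terms of its second:

$$|m_k|\le(1-\beta_1)\,C_\beta\sqrt{v_k},\qquad C_\beta=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

Bias correction costs a factor of at most $1/(1-\beta_1)$. The entries of $A_k$ are thus bounded by $C_\beta$, so $\|sA_k\|_F\le C_\beta$. Let $\rho_k=\prod_{j\le k}(1-\eta_j\lambda)$. Induction gives

$$\|\vartheta_k-\rho_k\vartheta_0\|_F\le C_\beta\min\Big\{\sum_{j\le k}\eta_j,\ 1/\lambda\Big\}.$$

Each input is a token embedding plus at most one positional embedding. This proves (a) and (b).

*Gradient descent.* The learning rate is $\eta L$ for hidden matrices and $\eta$ for the readout and embeddings, with $\eta$ fixed. At an $(R,1)$-admissible point with inputs bounded by $R$, Lemma 1 bounds the corresponding gradients of $f$ by $C/L$ and $C$. One step therefore increases $R$ by an amount depending only on $R$, $\eta$, $T$, $\phi$ and the loss. Induction proves (c). □

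## B PROOF OF THE STRUCTURE THEOREM

### B.1 Probes and chains

Fix a position $t$ and $\delta\in(0,1/2)$, and set $m=\lceil r\delta^{-5}\rceil$. A *probe* is a pair $Y=(v,X)$ with $|v|\le1$ and $X\in\mathcal B$. Define

$$\psi(Y;W)=\langle v,F(X;W)_t\rangle.$$

For a subspace $E$, write $Y\sim_E\tilde Y$ if

$$\Pi_Ev=\Pi_E\tilde v,\qquad\Pi_EX=\Pi_E\tilde X,\qquad|v|=|\tilde v|,\qquad\Gamma_c(X)=\Gamma_c(\tilde X).$$

Enlarging $E$ strengthens this relation.

A *chain* is a sequence $\mathbf Y=(Y^k,\tilde Y^k)_{k\le m}$ with $Y^k\sim_{E_{k-1}}\tilde Y^k$. Here $E_0=\{0\}$, and $E_k$ is the span of all vectors in the first $k$ pairs. Thus $\dim E_m\le2(T+1)m$. Put

$$h(\mathbf Y;\hat G)=\sup_{\rho,\Delta}\Big|\frac1m\sum_{k=1}^m\Big[\psi(Y^k;\rho\hat G+\Delta)-\psi(\tilde Y^k;\rho\hat G+\Delta)\Big]\Big|,$$

where $\rho$ and $\Delta$ range over the values allowed by Eq. (3) for one block. By Lemma 1, $h$ is bounded by $C$ and is $C$-Lipschitz in both arguments.

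### B.2 One block cannot separate a chain

**Lemma 4.** *If $n\ge m\delta^{-2}$, every deterministic chain satisfies $\mathbb Eh(\mathbf Y;\hat G)\le C\delta$.*

*Proof.* Let $\Omega$ be the event that the five initial matrices of the block have operator norm at most 3. Since $\mathbb P(\Omega^c)\le5e^{-n/2}\le C\delta$, it suffices to bound $\mathbb E[h1_\Omega]$. Write $\Pi=\Pi_{E_m}$. Let $\Pi_k$ project onto $N_k=E_k\cap E_{k-1}^\perp$. The spaces $N_k$ are mutually orthogonal.

*Separating the learned part.* On $\Omega$, the matrices

$$B_1=W_Q^\top W_K-\rho^2G_Q^\top G_K,\quad B_2=\Delta_V,\quad B_3=\Delta_U,\quad B_4=W_UW_V-\rho^2G_UG_V,\quad B_5=\Delta_M^\top$$

lie in the deterministic set $\mathcal S=\{B:\|B\|_{\rm op}\le C,\ \|B\|_F\le C\sqrt r\}$.

Given $\mathbf B=(B_1,\dots,B_5)$, define the *learned data* $\mathsf d(Y)=(\pi,\sigma,\gamma,\zeta)$ of a probe by

$$\pi=\operatorname{softmax}_s\langle x_t,B_1x_s\rangle,\qquad\sigma=\langle v,B_2\bar x\rangle,\qquad\gamma=B_3x_t+cB_4\bar x,\qquad\zeta=B_5v.$$

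Here $\bar x=\sum_s\pi_sx_s$, and the softmax respects the mask. For any probe $Y$ and any such data $\mathsf d$, possibly those of another probe, set

$$g(Y;\mathsf d)=\sigma+\Big\langle\rho[G_M^\top v]+\zeta,\ \phi_n\Big(\rho[G_Ux_t]+c\rho^2H\Big[G_V\sum_s\pi_sx_s\Big]+\gamma\Big)\Big\rangle.\tag{8}$$

The brackets denote projection onto the Euclidean ball of radius $3R_1$. The matrix $H$ equals $G_U(I-\Pi)$ if this has operator norm at most 3, and is zero otherwise. Both truncations are inactive on $\Omega$.

On $\Omega$, one obtains $g(Y;\mathsf d(Y))$ from $\psi(Y;W)$ by deleting three terms:

- $\rho^2\langle G_Qx_t,G_Kx_s\rangle$ from the logits;
- $\rho\langle v,G_V\bar x\rangle$ from the output;
- $c\rho^2G_U\Pi G_V\bar x$ from the preactivation.

All vectors of the chain lie in $E_m$. Hence every probe of the chain satisfies, on $\Omega$,

$$|\psi(Y;W)-g(Y;\mathsf d(Y))|\le C\tau,\qquad\tau=\|\Pi G_V\Pi\|_{\rm op}+\|\Pi G_Q^\top G_K\Pi\|_{\rm op}.\tag{9}$$

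Let $\Pi'$ project onto $G_KE_m$. The second term of $\tau$ is at most $\|\Pi G_Q^\top\Pi'\|_{\rm op}\|G_K\|_{\rm op}$. Conditioning on $G_K$ and applying (F2) gives $\mathbb E\tau\le C\sqrt{m/n}\le C\delta$.

*The two probes in a pair have similar learned data.* Corresponding vectors of $Y^k$ and $\tilde Y^k$ differ by elements of $N_k$. Put

$$b_k=\sum_{i=1}^5\big(\|B_i\Pi_k\|_F+\|\Pi_kB_i\|_F\big).$$

The logits defining $\pi$ differ between the two probes by at most $Cb_k$. The same bound then holds for $\pi$, and for $\sigma$, $\gamma$ and $\zeta$. On $\Omega$, the function $g$ is $C$-Lipschitz in its data, so

$$|g(\tilde Y^k;\mathsf d(\tilde Y^k))-g(\tilde Y^k;\mathsf d(Y^k))|\le Cb_k.\tag{10}$$

Orthogonality of the $N_k$ gives $\sum_kb_k^2\le Cr$. Therefore $m^{-1}\sum_kb_k\le C\sqrt{r/m}\le C\delta$.

Define $\xi_k=g(Y^k;\mathsf d(Y^k))-g(\tilde Y^k;\mathsf d(Y^k))$ and $S(\rho,\mathbf B)=m^{-1}\sum_k\xi_k$. By Eqs. (9) and (10),

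$$\mathbb E[h1_\Omega]\le C\delta+\mathbb E\Big[1_\Omega\sup_{\rho\in[0,1],\ \mathbf B\in\mathcal S^5}|S(\rho,\mathbf B)|\Big].\tag{11}$$

*A martingale for fixed learned matrices.* Fix a deterministic $\rho$ and deterministic $\mathbf B$ with operator norms at most $C$. The data $\mathsf d(Y^k)$ are then deterministic and bounded. Let $\mathcal F_k$ be generated by $G_U(I-\Pi)$ and by the restrictions of $G_M^\top$, $G_U$ and $G_V$ to $E_k$. Then $H$ is $\mathcal F_0$-measurable and $\xi_k$ is $\mathcal F_k$-measurable.

With the data fixed, Eq. (8) depends on the probe only through

$$G_M^\top v,\qquad G_Ux_t,\qquad G_V\sum_s\pi_sx_s.$$

Given $\mathcal F_{k-1}$, and for either probe of the $k$th pair, these are three independent Gaussian vectors. Each has the form $Gy$ with $y\in E_k$. Its conditional mean is $G\Pi_{E_{k-1}}y$, and its conditional covariance is

$$n^{-1}\big(|y|^2-|\Pi_{E_{k-1}}y|^2\big)I.$$

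These parameters agree for $Y^k$ and $\tilde Y^k$, by the definition of a chain. For the third vector we use $|\sum_s\pi_sx_s|^2=\pi^\top\Gamma(X)\pi$. When $c=0$, the third vector is absent from Eq. (8), so equality of norms suffices. Thus $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$.

Because of the truncations, $\xi_k$ is a $C$-Lipschitz function of the restrictions of the three matrices to $N_k$. By (F1), $\mathbb E[e^{u\xi_k}\mid\mathcal F_{k-1}]\le e^{Cu^2/n}$. Iterating over $k$ yields

$$\mathbb Ee^{uS(\rho,\mathbf B)}\le e^{Cu^2/(nm)}.\tag{12}$$

*Uniformity over learned matrices.* A matrix in $\mathcal S$ has at most $q=\lceil Cr\delta^{-2}\rceil$ singular values above $\delta$. It is therefore within $\delta$, in operator norm, of a product $B'B''^\top$ of two $n\times q$ matrices of bounded operator norm. Apply (F3), in operator norm, to both factors. This produces a deterministic set $\mathcal N$ that approximates $[0,1]\times\mathcal S^5$ within $C\delta$. Its matrices have operator norm at most $C$, and

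$$\log|\mathcal N|\le Cnr\delta^{-2}\log(C/\delta)\le Cnr\delta^{-3}.$$

On $\Omega$, the function $S$ is $C$-Lipschitz in $\rho$ and in $\mathbf B$ for the operator norm. By Eq. (12) and (F4), the last term of Eq. (11) is at most

$$C\delta+C\sqrt{\frac{nr\delta^{-3}}{nm}}\le C\delta.\qquad□$$

### B.3 Proof of Theorem 1

Take $\delta=\varepsilon/C'$ for a sufficiently large constant $C'$. Partition the depth into intervals with lengths between $\delta L/4$ and $\delta L$. There are at most $4/\delta$ of them. The hypothesis on $n$ and $L$ ensures that $n\ge m\delta^{-2}$ and $|I|\ge2(T+1)m\delta^{-3}$.

Apply Lemma 3 to the set of all chains, and bound the mean by Lemma 4. With probability at least $1-CLe^{-n/2}$, the event $\Omega_0$ holds and, for every interval $I$, position $t$ and chain $\mathbf Y$,

$$\frac1{|I|}\sum_{\ell\in I}h(\mathbf Y;\hat G_\ell)\le C_1\delta.\tag{13}$$

Work on this event, and fix any admissible network.

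*Constructing the subspace.* Fix $I$ and $t$. Let $\bar F_I=|I|^{-1}\sum_{\ell\in I}F(\,\cdot\,;W_\ell)$ and $\Psi(v,X)=\langle v,\bar F_I(X)_t\rangle$. We claim that some subspace $E$ of dimension at most $2(T+1)m$ satisfies

$$Y\sim_E\tilde Y\quad\Longrightarrow\quad|\Psi(Y)-\Psi(\tilde Y)|\le C_1\delta.\tag{14}$$

Suppose not. Starting from $E_0=\{0\}$, we could choose successively $Y^k\sim_{E_{k-1}}\tilde Y^k$ with $\Psi(Y^k)-\Psi(\tilde Y^k)>C_1\delta$, for $k=1,\dots,m$. These pairs form a chain. Averaging over $k$ contradicts Eq. (13), which proves the claim.

Now let $E$ be the sum of these subspaces over all $I$ and $t$, together with the line through $w$. Then $\dim E\le Cr\delta^{-6}$, and Eq. (14) holds for every $I$ and $t$.

*The displacement stays near $E$.* If $v\perp E$, then $(v,X)\sim_E(-v,X)$. Equation (14) gives $\|(I-\Pi_E)\bar F_I\|\le C\delta$ on $\mathcal B$. Apply Lemma 2 with $F'_\ell=\Pi_EF(\,\cdot\,;W_\ell)$, whose displacement lies in $E$. We obtain

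$$\|(I-\Pi_E)\mathcal D(X)\|\le C\delta.\tag{15}$$

This proves Eq. (5).

*Invariance under rotations.* Let $\mathcal O=(O_1,\dots,O_T)$ act tokenwise, where each $O_t$ is orthogonal and fixes $E$ pointwise. If $c\ne0$, require all the $O_t$ to be equal. Then $(v,X)\sim_E(O_tv,\mathcal OX)$. By Eq. (14),

$$\|\bar F_I(X)-\mathcal O^{-1}\bar F_I(\mathcal OX)\|\le C_1\delta\qquad\text{on }\mathcal B.$$

Lemma 2, applied with $F'_\ell=\mathcal O^{-1}F(\mathcal O\,\cdot\,;W_\ell)$, gives $\|\mathcal D(\mathcal OX)-\mathcal O\mathcal D(X)\|\le C\delta$. Since $\mathcal O$ fixes $E$, Eq. (15) then yields

$$\|\mathcal D(\mathcal OX)-\mathcal D(X)\|\le C\delta.\tag{16}$$

*From invariance to continuity.* Let $\eta\le C$ be the expression in parentheses in Eq. (6). Since $n\ge\dim E+T$, we have polar decompositions

$$(I-\Pi_E)X=U\Sigma,\qquad(I-\Pi_E)X'=U'\Sigma'.$$

Here $U,U'$ have $T$ orthonormal columns in $E^\perp$, and $\Sigma,\Sigma'$ are positive semidefinite. We have $\Sigma^2=\Gamma(X)-\Gamma(\Pi_EX)$, and similarly for $\Sigma'$. The square-root inequality for positive semidefinite matrices (Bhatia, 1997, Section X.1) gives

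$$\|\Sigma-\Sigma'\|_{\rm op}\le\|\Sigma^2-\Sigma'^2\|_{\rm op}^{1/2}\le C\sqrt\eta.$$

Choose an orthogonal $O$ that fixes $E$ and satisfies $OU=U'$. Then $\|OX-X'\|\le C\sqrt\eta$. Equation (16) and Lemma 1 prove Eq. (6).

If $c=0$, apply this argument to each token separately, with its own $O_t$. This gives Eq. (7). For general $c$, also run the whole proof for the same weights with coefficient zero. Intersect the two events and add the two subspaces. By Lemma 1, the two displacements differ by at most $C|c|$, so Eq. (7) follows.

Finally, $f(X)=\langle w,x_T\rangle+\langle w,\mathcal D(X)_T\rangle$ with $w\in E$. This gives the bounds for $f$ once $C'$ is large enough. □

## C PROOF OF THE CONVERSE

### C.1 Blocks with rank-one updates

Put $\iota=n^{-1/2}(1,\dots,1)$ and $p=\sum_tp_t$. Let $\bar\phi(u,q)=\mathbb E\phi(u+\sqrt q\,\xi)$, where $\xi\sim\mathcal N(0,1)$. For deterministic vectors $\kappa,a,b,\alpha,\beta\in\mathbb R^n$, take $\rho=1$ and

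$$\Delta_Q=\iota p^\top,\quad\Delta_K=\iota\kappa^\top,\quad\Delta_V=ab^\top,\quad\Delta_U=\iota\alpha^\top,\quad\Delta_M=\beta\iota^\top.\tag{17}$$

The associated *deterministic block* is

$$F^\circ(X)_t=\langle b,\bar x_t\rangle\,a+\bar\phi\big(\langle\alpha,h_t\rangle,\ |h_t|^2+c^2|\bar x_t|^2\big)\,\beta,\tag{18}$$

where

$$\pi_{t\cdot}=\operatorname{softmax}_s\big(\langle p,x_t\rangle\langle\kappa,x_s\rangle\big),\qquad\bar x_t=\sum_s\pi_{ts}x_s,\qquad h_t=x_t+c\langle b,\bar x_t\rangle a.$$

**Lemma 5 (Deterministic limit).** *Split the depth into a fixed number $J$ of segments, each of length at least $L/(2J)$. On each segment, use one choice of Eq. (17), with vector norms bounded independently of $n$ and $L$. Let $X_L^\circ$ be the output of the recursion with blocks $F^\circ$. If $c_L\to c$, then $\sup_{\|X\|\le2}\|X_L-X_L^\circ\|\to0$ in probability.*

*Proof.* Constants in this proof may depend on the norm bound. By Lemma 1, we may replace $c_L$ by $c$. The function $\bar\phi$ is Lipschitz in $(u,\sqrt q)$. Hence $F^\circ$ has linear growth and is Lipschitz on bounded sets. Enlarge $\mathcal B$ to contain its trajectories.

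Fix a probe $(v,X)$. All the errors $o_{\mathbb P}(1)$ below are uniform over the choice of probe.

The terms of the logits that contain $G_Q$ or $G_K$ are centered with variance $O(1/n)$. Replacing $P_{t\cdot}$ by $\pi_{t\cdot}$ therefore costs $o_{\mathbb P}(1)$. The MLP input is then $y=h_t+cG_V\bar x_t$, where $G_V\bar x_t\sim\mathcal N(0,|\bar x_t|^2I/n)$. Consequently,

$$\langle v,G_V\bar x_t\rangle=o_{\mathbb P}(1),\qquad\langle\alpha,y\rangle=\langle\alpha,h_t\rangle+o_{\mathbb P}(1),\qquad|y|^2=|h_t|^2+c^2|\bar x_t|^2+o_{\mathbb P}(1).$$

Given $y$, the coordinates of $\sqrt n\,W_Uy$ are independent $\mathcal N(\langle\alpha,y\rangle,|y|^2)$ variables. Chebyshev's inequality gives

$$\langle\iota,\phi_n(W_Uy)\rangle=\bar\phi(\langle\alpha,y\rangle,|y|^2)+o_{\mathbb P}(1).$$

Independence of $G_M$ gives $\langle v,G_M\phi_n(W_Uy)\rangle=o_{\mathbb P}(1)$. Since $\psi(v,X;\hat G+\Delta)$ is bounded, we conclude that, uniformly over probes,

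$$\mathbb E\psi(v,X;\hat G+\Delta)=\langle v,F^\circ(X)_t\rangle+o(1).$$

Fix $\delta<1/(2J)$. Subdivide the segments into intervals with lengths between $\delta L/4$ and $\delta L$, and apply Lemma 3 to $\psi$. With probability tending to one, $\sup_{\mathcal B}\|\bar F_I-F^\circ\|\le C\delta+o(1)$ on every interval. Apply Lemma 2 and let $\delta\to0$. □

### C.2 Proof of Theorem 2

By Lemma 5, it suffices to approximate $\Phi$ within $3\varepsilon/4$ using finitely many segments of deterministic blocks.

On a segment $S$, we multiply the vectors $a$ and $\beta$ specified below by $L/|S|\le2J$. The segment then adds to the stream the average of Eq. (18) over its blocks. Unspecified vectors are zero.

We write only into *registers*, which are standard basis vectors orthogonal to $\mathcal H$ and to all the $p_t$. Thus $\langle p,x_t\rangle=1$ and $Z^\top X$ are preserved. For a positive probability vector $\pi$, the choice $\kappa_\pi=\sum_s(\log\pi_s)p_s$ makes the last token attend with distribution $\pi$.

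Let $\mathbf f_s\in\mathbb R^T$ be the all-ones vector plus the $s$th basis vector. These vectors form a basis. Let $\mathcal P$ consist of the probability vectors proportional to $\mathbf f_s+\mathbf f_{s'}$, for $s\le s'$. Its elements are positive and span $\mathbb R^T$. By polarization, the values $\pi^\top A\pi$, for $\pi\in\mathcal P$, determine a symmetric matrix $A$.

The function $\omega(q)=\bar\phi(0,q)$ is continuous. It is strictly increasing by the assumption on the even part of $\phi$. Let $\lambda\in(0,1)$ be a small parameter.

*Recording lengths.* For each $\pi\in\mathcal P$, use a segment with $\kappa=\kappa_\pi$ and $\beta=\lambda\,\mathsf r_\pi$, where $\mathsf r_\pi$ is a new register. By linear growth and Grönwall's inequality, these segments move the stream by $O(\lambda)$ in total. Register $\mathsf r_\pi$ of token $t$ therefore ends with the value

$$\lambda\big[\omega\big(|x_t|^2+c^2|\bar x_t|^2\big)+O(\lambda)\big],$$

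where the argument of $\omega$ is evaluated at the input. The implied constants depend only on $T$, $c$ and $\phi$.

*Gathering at the last token.* For each $\pi\in\mathcal P$ and each column $z$ of $Z$, use a segment with $\kappa=\kappa_\pi$, with $b=\lambda z$, and with $a$ a new register. If $c=0$, do the same with $b=\mathsf r_{\pi_0}$, for one fixed $\pi_0\in\mathcal P$. The values $\langle b,x_s\rangle$ do not change during this stage. The new register of the last token thus receives exactly $\sum_s\pi_s\langle b,x_s\rangle$.

*The registers determine the statistic.* For large $n$, the statistic $\mathsf s(X)=(Z^\top X,\Gamma_c(X))$ ranges over a compact set $\mathcal K$ that does not depend on $n$. Let $y$ be the vector of registers of the last token, divided by $\lambda$. We have shown that $y=\Theta(\mathsf s(X))+O(\lambda)$ for a continuous map $\Theta$. This map is injective:

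- Since $\mathcal P$ spans $\mathbb R^T$, the gathered features determine $Z^\top X$.
- If $c=0$, the sums $\sum_s\pi_s\omega(|x_s|^2)$ determine all the token norms.
- If $c\ne0$, the first stage determines $\pi^\top A\pi$ for all $\pi\in\mathcal P$, where $A=\Gamma_{TT}\mathbf 1\mathbf 1^\top+c^2\Gamma$. It therefore determines $A$. Since $A_{TT}=(1+c^2)\Gamma_{TT}$, it also determines $\Gamma$.

Hence $\Phi\circ\Theta^{-1}$ is continuous on the compact set $\Theta(\mathcal K)$.

*Evaluating the target.* One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). Choose one,

$$Q(y)=\sum_jo_j\,\mathrm{ReLU}(\langle\nu_j,y\rangle+\theta_j),$$

within $\varepsilon/4$ of $\Phi\circ\Theta^{-1}$. Since $Q$ is Lipschitz, we can then choose $\lambda$ so that $|Q(y)-\Phi(\mathsf s(X))|\le\varepsilon/2$ for all tagged inputs.

Regard each $\nu_j$ as a combination of registers. Let $w$ be one further register, which also serves as the readout. For each $j$, use a segment with

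$$\alpha=\mu\,(\nu_j/\lambda+\theta_jp),\qquad\beta=(o_j/\mu)\,w,$$

where $\mu\ge1$. The coordinates read by $\alpha$ do not change in this stage. Because $\phi-\mathrm{ReLU}$ is bounded,

$$\big|\mu^{-1}\bar\phi(\mu u,q)-\mathrm{ReLU}(u)\big|\le\big(\|\phi-\mathrm{ReLU}\|_\infty+\sqrt q\big)/\mu.$$

This estimate and Grönwall's inequality bound the stream, and hence $q$, independently of $\mu$. The output is therefore $Q(y)+O(1/\mu)$. Choose $\mu$ to make this last error at most $\varepsilon/4$.

The number of segments, the number of registers and all the vector norms are bounded independently of $n$ and $L$. This gives the required $R$. □

## D PROOFS OF THE CONSEQUENCES

### D.1 Communication complexity

**Lemma 6 (Networks give protocols).** *Let $T=2$, and work on the event of Theorem 1 with $\varepsilon=1/4$. If an $(R,r)$-admissible network solves $\mathsf M$, then $\mathrm{Rand}(\mathsf M)\le Cr$. If also $|c|\le1/C$, then $\mathrm{Det}(\mathsf M)\le Cr$.*

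*Proof.* Two inputs of the problem whose outputs differ by less than 2 have the same label. Let $\eta=1/C$ be sufficiently small. By (F3), the possible values of $(\Pi_Ex_1,|x_1|^2)$ can be partitioned into $e^{Cr}$ cells of diameter at most $\eta$.

Suppose $|c|\le1/C$. By Eq. (7), two rows of $\mathsf M$ whose embeddings fall in the same cell are identical. Alice sends her cell, and Bob announces the answer.

For general $c$, Alice also sends $\operatorname{sign}\langle g,x_1\rangle$ for a constant number of shared standard Gaussian vectors $g$. Each sign disagrees with $\operatorname{sign}\langle g,x_2\rangle$ with probability $\angle(x_1,x_2)/\pi$. Bob knows $|x_2|$ exactly and $|x_1|$ within $\sqrt\eta$. By Hoeffding's inequality, he can estimate $\langle x_1,x_2\rangle$ within $C\sqrt\eta$ with probability at least $2/3$.

Bob then announces $\mathsf M_{i'j}$, for any row $i'$ in Alice's cell whose inner product with $x_2(j)$ is within $C\sqrt\eta$ of his estimate. When the estimate is accurate, such a row exists. For small $\eta$, Eq. (6) shows that it has the correct label. □

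*Proof of Theorem 3.* Lemma 6 with $r=1$ gives both "only if" statements.

For the converse, a deterministic protocol of cost at most $k$ partitions the inputs into at most $2^k$ rectangles $A_l\times B_l$, with outputs $\sigma_l\in\{\pm1\}$. Define

$$e(i)=2^{-k/2}\big(\sigma_l1_{A_l}(i)\big)_l,\qquad e'(j)=2^{-k/2}\big(1_{B_l}(j)\big)_l.$$

These vectors have norm at most 1, and the protocol's output is $2^k\langle e(i),e'(j)\rangle$.

For (a), take $d=2^k$ and the embeddings $x_1=p_1+Ze(i)$ and $x_2=p_2+Ze'(j)$. Apply Theorem 2 with $\Phi=2^{k+1}\langle Z^\top x_1,Z^\top x_2\rangle$ and $\varepsilon=1$.

For (b), a public-coin protocol for a finite matrix is a finite mixture of deterministic protocols. Concatenate their vectors, weighted by the square roots of their probabilities. The resulting vectors have norm at most 1 and satisfy

$$\mathsf M_{ij}\,2^k\langle e(i),e'(j)\rangle\ge1/3.$$

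They fit in $\mathcal H$ for large $n$. Apply Theorem 2 with $\Phi=6\cdot2^k\,\Gamma_{12}$ and $\varepsilon=1$.

In both cases, $R$ depends on the problem only through $k$. □

### D.2 Unseen symbols

*Proof of Corollary 1.* Fix $\varepsilon$. Theorem 1 applies for all large $n$ and $L$. Condition on everything except $e$ and $e'$. Then

$$\mathbb E|\Pi_E(e-e')|^2=2\dim E/n\to0,$$

and $|q_1+e|^2-|q_1+e'|^2\to0$ in probability. Both inputs have norm at most $R$ with probability tending to one. Equation (7) bounds the difference of the outputs by $\varepsilon+o_{\mathbb P}(1)$, and $\varepsilon$ is arbitrary. □

### D.3 Three tokens

*Proof of Proposition 2.* Suppose such a network exists. For positions $s<t$, let $\chi_{st}$ record

$$\big(\Pi_Ex_s,\ \Pi_Ex_t,\ |x_s|^2,\ |x_t|^2,\ \langle x_s,x_t\rangle\big)$$

to a sufficiently small constant accuracy. This color depends only on the symbols at positions $s$ and $t$, and it takes at most $C$ values. By Eq. (6), the triple $(\chi_{12},\chi_{13},\chi_{23})$ determines the label.

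Color each point $(i,j)$ with $1\le i,j\le N/3$ by the three colors of the input $(i,j,N-i-j)$. Gallai's theorem (Graham et al., 1990) states that, for a fixed number of colors, every sufficiently large grid contains a monochromatic corner $(i,j)$, $(i+h,j)$, $(i,j+h)$ with $h\ge1$.

Put $k=N-i-j$. The input $(i,j,k-h)$ shares $\chi_{12}$ with $(i,j,k)$. It shares $\chi_{23}$ with $(i+h,j,k-h)$, and $\chi_{13}$ with $(i,j+h,k-h)$. It therefore has the same three colors as $(i,j,k)$, and hence the same label. Its sum is $N-h\ne N$, a contradiction. □

### D.4 Delayed attention

*Proof of Proposition 3.* The growth bound of Lemma 1 holds for the delayed recursion with $\max_{j\le\ell}\|\tilde X_j\|$ in place of $\|\tilde X_\ell\|$. Its trajectory is therefore bounded, and $\|\tilde X_\ell-\tilde X_{\ell-1}\|\le C/L$. By Lipschitz continuity,

$$\tilde X_{\ell+1}=\tilde X_\ell+\tfrac1LF(\tilde X_\ell;W_\ell)+O(L^{-2}).$$

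Hence $\|\tilde X_{\ell+1}-X_{\ell+1}\|\le(1+C/L)\|\tilde X_\ell-X_\ell\|+C/L^2$. Iterating gives $\|\tilde X_L-X_L\|\le C/L$. □
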